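# EXPONENTIAL LOWER BOUNDS FOR SYMMETRIC ERROR ESTIMATES IN THE OPTIMAL CONTROL OF SEMILINEAR PARABOLIC PDE'S

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lowest order discontinuous Galerkin time-stepping scheme is studied for the distributed control of $y_t-\Delta y+|y|^{p-1}y=g$ on a centrally symmetric convex polygon. For each $2<p\le3$, a single target of arbitrarily small $L^2$ norm is constructed for which the constant of any symmetric error estimate is at least $\exp(\alpha^{-(p-2)/(p-1)+o(1)})$ as the penalty parameter $\alpha$ tends to zero. The bound is obtained on explicit quasi-uniform, non-uniform time partitions. It holds for every small $\alpha$ and every solution of the discrete optimality system. For $p=2$, meshes that are polynomially fine in $\alpha$ suffice for every fixed target.

## 1. Introduction

We consider the minimization of
$$J(y,g)=\frac12\int_0^T\|y-U\|^2_{L^2(\Omega)}dt+\frac\alpha2\int_0^T\|g\|^2_{L^2(\Omega)}dt\tag{1.1}$$
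subject to
$$y_t-\Delta y+\phi(y)=g\ \text{ in }\Omega_T=(0,T)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=0.\tag{1.2}$$
Here $\phi(s)=|s|^{p-1}s$, and $\Omega=-\Omega$ is a convex polygon in $\mathbb R^2$, for instance a square.

For discontinuous Galerkin (DG) approximations of such problems, Chrysafinos and Karatzas [5, Theorem 5.16] give a symmetric estimate which implies
$$\|y-y_h\|_X\le\mathbf C(\alpha)\big(\|e_p\|_X+\|r_p\|_X\big)\tag{1.3}$$
with $\mathbf C(\alpha)=C/\alpha$. The norm is $\|\cdot\|_X=\|\cdot\|_{L^\infty[0,T;L^2(\Omega)]}+\|\cdot\|_{L^2[0,T;H^1(\Omega)]}$, and $e_p,r_p$ are projection errors of the state and the adjoint. The target need only be square integrable, and the absence of exponentials of $1/\alpha$ is a main point of that work. Its growth conditions allow $p\le3$, and its numerical example is cubic. Its proofs also use Lipschitz bounds on $\phi$ and $\phi'$, which are presented as technical simplifications.

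We show that no polynomial bound on $\mathbf C(\alpha)$ extends to the powers $2<p\le3$. Put
$$\beta=\frac{p-2}{p-1},\qquad\Lambda(\alpha)=\exp\big(\alpha^{-\beta}/|\log\alpha|^4\big).$$
Use piecewise constants in time on the partition $t^n=T(2^{n/N}-1)$, whose steps differ by less than a factor of two. We construct one target $U\in L^2(\Omega_T)$ such that, for some $c,K>0$ and all small $\alpha$,
$$\|y-y_h\|_{L^\infty[0,T;L^2(\Omega)]}\ge c\qquad\text{whenever}\quad\alpha^{-K}\le N\le\Lambda(\alpha),\quad h\le1/N.$$
This holds for every globally optimal state $y$ and every solution $y_h$ of the discrete optimality system. It follows that $\mathbf C(\alpha)\ge\Lambda(\alpha)^{1/3}$, which is $\exp(\alpha^{-1/2+o(1)})$ for the cubic equation.

The target has arbitrarily small $L^2$ norm. It is smooth for $t<T$, unbounded as $t\to T$, and lies in $L^\infty[0,T;L^2(\Omega)]$ when $p=3$. For almost every $\alpha$, the optimal control is unique and satisfies the second order sufficient condition. The threshold $p>2$ cannot be lowered to include $p=2$.

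The proof has three parts. We first find a symmetric steady target with exactly two nondegenerate optimal states. We then force the time-dependent optimal state to pass from one to the other at a time when the target is almost stationary. Such a passage requires the Hamiltonian to be conserved up to an exponentially small error. Finally, we show that growing time steps dissipate the discrete Hamiltonian by an algebraic amount, so no discrete solution can follow the passage.

### 1.1. Related results

Symmetric estimates for uncontrolled parabolic equations were proved in [6]. For linear constraints and inf-sup stable conforming discretizations, Gaspoz, Kreuzer, Veeser and Wollner [7] bound the quasi-best approximation constant by $C\alpha^{-1/2}$. Neitzel and Vexler [10] treat semilinear parabolic problems with control constraints, for fixed $\alpha$, under second order conditions. We know of no earlier superpolynomial lower bound in $\alpha$ for these schemes.

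Nonunique minimizers were obtained by Pighin [11], for boundary control or disjoint control and observation regions, and by Christof and Hafemeyer [4], with a freely chosen desired control. Our steady example has control and observation everywhere and no source term. Its nonuniqueness persists over an interval of penalty parameters.

Several ideas are borrowed. The cost is written as an action as in [12, Lemma 2.1]. Competing steady optima appear in [13, 14]. Exponentially weak pinning of transition layers is classical [3] and is discussed for optimal control in [9]. The loss of energy conservation by symplectic methods with variable steps is well known [2, 8]. The argument for $p=2$ adapts the global optimality criterion of [1].

### 1.2. Synopsis

Section 2 fixes the notation. Section 3 constructs the target and describes the optimal states. Section 4 contains the scheme and its stability bounds. The lower bound and the case $p=2$ are treated in Section 5.

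## 2. Preliminaries

Except in Section 5.4, we assume $2<p\le3$. Then $\phi''$ is globally Hölder continuous of order $p-2$.

Let $D$ be the plane or a dilate of $\Omega$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$. The space $Y=H^2(D)\cap H_0^1(D)$ has the norm $\|v\|_Y^2=\|v\|^2+\|\Delta v\|^2$. With constants independent of $D$,
$$\|v\|_{L^\infty}+\|\nabla v\|\le C\|v\|_Y,\qquad\int|v|^r\le C_r\|v\|^2\|\nabla v\|^{r-2}\quad(r\ge2).\tag{2.1}$$
The second inequality holds on $H_0^1(D)$. For the $L^\infty$ bound, compare the Green's function of $1-\Delta$ with that of the plane. The words *even* and *odd* refer to the reflection $Sv(x)=v(-x)$.

Let $\mathcal N(v)=-\Delta v+\phi(v)$ and $E(v)=\frac12\|\nabla v\|^2+\frac1{p+1}\int|v|^{p+1}$. Then
$$\tfrac12\|\mathcal N(v)\|^2=\tfrac12\|\Delta v\|^2+G(v)+\Gamma(v),\qquad G(v)=\int\phi'(v)|\nabla v|^2,\quad\Gamma(v)=\tfrac12\|\phi(v)\|^2.\tag{2.2}$$
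The three terms are nonnegative and weakly lower semicontinuous, and $\Gamma$ is convex.

The states with controls in $L^2(\Omega_T)$ form the space
$$\mathcal W=\{y\in L^2[0,T;Y]\cap H^1[0,T;L^2(\Omega)]:y(0)=0\},$$
and they satisfy
$$\int_0^t\|g\|^2=\int_0^t\big(\|y_t\|^2+\|\mathcal N(y)\|^2\big)+2E(y(t)).\tag{2.3}$$
*Optimal* always means globally optimal. Optimal pairs exist, and the adjoint $\mu=-\alpha g$ solves $-\mu_t+\mathcal N'(y)\mu=y-U$ with $\mu(T)=0$.

Constants $c,C$ are independent of $\alpha,N,h$. The letter $M$ denotes a quantity of the form $\alpha^{-C}$, and may change from line to line. Comparison with $g=0$, identity (2.3) and the energy estimates for the adjoint equation give
$$\|g\|_{L^2(\Omega_T)}+\|y\|_{\mathcal W}+\|\mu(T-\cdot)\|_{\mathcal W}\le M.\tag{2.4}$$

## 3. The continuous optimal control problem

### 3.1. A steady problem with two optimal states

For $m>0$ and $W\in L^2$, define on $Y$ the $C^2$ functional
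$$V(v)=\tfrac12\|\mathcal N(v)\|^2+\tfrac m2\|v-W\|^2.$$
Its second derivative is
$$V''(v)[z,z]=\|\mathcal N'(v)z\|^2+\int\big(m+\mathcal N(v)\phi''(v)\big)z^2.\tag{3.1}$$
The following profile is constructed in Appendix A.

**Lemma 3.1.** *There is $0\le\eta\in C_c^\infty(\mathbb R^2)$, even in each variable, with these properties. Its positive powers are smooth, $\eta^{p-3}\Delta\eta$ is bounded on $\{\eta>0\}$, and $\eta\ge c$ on $\{\Delta\eta<0\}$. The form*
$$q(z)=G''(\eta)[z,z]=-\int\phi''(\eta)\,\Delta\eta\,z^2-2\int\phi'(\eta)\,z\,\Delta z$$
*satisfies $q(1)>0$, $q(x_2)>0$ and $q(x_1)<0$.*

**Theorem 3.2.** *Let $D=\mathbb R^2$. There are $m_*>0$ and an even $W\in C_c^\infty(\mathbb R^2)$ for which $V$ has exactly two minimizers, $v_+^*$ and $v_-^*=Sv_+^*$. At both, $V''$ is coercive.*

*Proof.* For small $\kappa>0$, put $v_0=\kappa^{1/(p-1)}\eta$ and $W=v_0+m^{-1}\mathcal N'(v_0)\mathcal N(v_0)$, so that $V'(v_0)=0$. Substitute $v=\kappa^{1/(p-1)}(\eta+z)$. Up to a positive factor, $V(v)-V(v_0)$ becomes
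$$I_m(z)=\tfrac12\|\Delta z\|^2+\tfrac m2\|z\|^2+\kappa\hat G(z)+\kappa^2\hat\Gamma(z).$$
Here $\hat G(z)=G(\eta+z)-G(\eta)-G'(\eta)z$, and $\hat\Gamma\ge0$ is defined in the same way.

Fix a centered ball $\omega\supset\operatorname{supp}\eta$. Write $|z|_\omega=\|z\|_{H^2(\omega)}$, and let $z_e,z_o$ be the even and odd parts of $z$.

*Step 1: The second variation.* Let
$$Q_m(z)=I_m''(0)[z,z]=\|\Delta z\|^2+m\|z\|^2+\kappa q(z)+\kappa^2\Gamma''(\eta)[z,z].$$
If $\ell$ is the $L^2(\omega)$ projection of $z$ onto affine functions, then $|z-\ell|_\omega\le C\|D^2z\|=C\|\Delta z\|$. By symmetry, $q$ is diagonal in the basis $1,x_1,x_2$. Hence, for small $\kappa$,
$$Q_m(z)\ge\tfrac12\|\Delta z\|^2+m\|z\|^2+c\kappa|z|_\omega^2\qquad\text{if }\int_\omega x_1z=0.\tag{3.2}$$
In particular, (3.2) holds for even $z$.

Now take $z=x_1\chi(\log|x|/\log R)$, where $\chi$ is smooth, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$. Then $\|\Delta z\|^2\le C/\log R$. Since $q(x_1)<0$, we get $Q_0(z)<0$ for small $\kappa$ and large $R$. Thus
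$$m_0=-\inf_{\|z\|=1}Q_0(z)\in(0,\infty).$$
The terms involving $\eta$ are weakly continuous on $Y$, so the infimum is attained at some $\psi$. By (3.2), the kernel of $Q_{m_0}\ge0$ is one-dimensional and contains no nonzero even function. So $\psi$ is odd, and $Q_{m_0}$ is coercive on $\psi^\perp$.

*Step 2: The remainder.* We claim that, for small $n=|z|_\omega$,
$$I_m(z)\ge\tfrac12Q_m(z)+\kappa G(z)-C\kappa\big(|z_e|_\omega n^2+n^{p+1}\big).\tag{3.3}$$
Put $\phi_2=\phi(\eta+z)-\phi(\eta)-\phi'(\eta)z$ and $\phi_3=\phi_2-\frac12\phi''(\eta)z^2$. From $G(v)=-\int\phi(v)\Delta v$ we obtain
$$\hat G(z)=\tfrac12q(z)+G(z)+\mathcal R(z),\qquad\mathcal R(z)=-\int_{\eta>0}\phi_3\,\Delta\eta-\int_{\eta>0}(\phi_2-\phi(z))\,\Delta z.$$
Homogeneity gives $|\partial_z\phi_3|\le C\eta^{p-3}z^2$, and $|\partial_z(\phi_2-\phi(z))|\le C|z|$ for bounded $z$. Therefore $|\mathcal R(z)-\mathcal R(z_o)|\le C|z_e|_\omega n^2$.

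In $\mathcal R(z_o)$, only the part of $\phi_2-\phi(z)$ that is odd in $z$ contributes to the second integral. This part is $O(|z|^p)$. Only the even part of $\phi_3$ contributes to the first integral, and it equals
$$\frac12\int_0^{|z|}(|z|-s)\big(\phi''(\eta+s)+\phi''(\eta-s)-2\phi''(\eta)\big)ds.$$
This is nonpositive, by concavity of $s^{p-2}$ when $s\le\eta$ and by subadditivity when $s>\eta$. Its contribution to $\mathcal R$ is thus nonnegative where $\Delta\eta\ge0$. Elsewhere $\eta\ge c$, and it is $O(z^4)$. Hence $\mathcal R(z_o)\ge-Cn^{p+1}$.

For $\hat\Gamma$, discard the nonnegative integrand outside $\omega$ and expand $|s|^{2p}\in C^4$ inside. The cubic term vanishes at $z_o$, so
$$\hat\Gamma(z)\ge\tfrac12\Gamma''(\eta)[z,z]-C(|z_e|_\omega n^2+n^4).$$
This proves (3.3).

*Step 3: For small $\kappa$, $I_{m_0}(z)>0$ whenever $z\ne0$.* Otherwise there are sequences $\kappa\to0$ and $z\ne0$ with $I_{m_0}(z)\le0$. We pass to subsequences freely. With $n=|z|_\omega$,
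$$\frac1{2\kappa}\|\Delta z\|^2+G(\eta+z)+\kappa\Gamma(\eta+z)\le C(1+n).\tag{3.4}$$

Suppose $n\to\infty$. Then $z/n$ converges in $H^2(\omega)$ to a nonzero affine function, which is constant by the bound on $G$. So $|\eta+z|\ge cn$ on $\omega$, and (3.4) yields
$$\|\nabla(\eta+z)\|^2_{L^2(\omega)}\le Cn^{2-p}\to0,\qquad\|D^2z\|^2\le C\kappa n\le Cn^{2-2p}\to0.$$
This forces $D^2\eta=0$, which is false.

Thus $n$ is bounded, and $z$ converges in $H^2_{loc}$ to an affine function $\ell$. Since $G(\eta+\ell)<\infty$, this function is constant. Also $\hat G(\ell)\le0$. The function $a\mapsto\int\phi'(\eta+a)|\nabla\eta|^2$ is strictly convex, so $\ell=0$ and $n\to0$.

Now $Q_{m_0}(z)\ge Q_{m_0}(z_e)\ge c\kappa|z_e|_\omega^2$. From (3.3) and Young's inequality,
$$|z_e|_\omega^2+G(z)\le Cn^{p+1},\qquad\|\Delta z\|^2\le C\kappa n^2.$$
Hence $n>0$, and $z/n$ converges in $H^2_{loc}$ to a nonzero odd affine function $\ell$ with $G(\ell)\le C$. But $G$ is infinite on nonzero linear functions. This proves the claim, and we now fix $\kappa$.

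*Step 4: The choice of $m$.* For $0<m<m_0$, minimizers $z_m$ of $I_m$ exist and $I_m(z_m)<0$. As $m\uparrow m_0$, they tend weakly to zero by Step 3. They converge strongly, since
$$\tfrac12\|\Delta z_m\|^2+\tfrac m2\|z_m\|^2\le-\kappa\hat G(z_m)$$
and $\hat G$ is weakly lower semicontinuous. Consequently $Q_{m_0}(z_m)\le o(1)\|z_m\|_Y^2$, and $z_m/\|z_m\|$ approaches $\{\pm\psi\}$. So, for each $\delta>0$ and for $m$ near $m_0$, all minimizers lie in $\mathcal C\cup S\mathcal C$, where
$$\mathcal C=\{z:\|z\|_Y<\delta,\ (z,\psi)>(1-\delta)\|z\|\}.$$
This set is open and convex. For small $\delta$ it is disjoint from $S\mathcal C$. Moreover, $I_m''(z)$ is coercive on $\tilde z^\perp$ for all $z,\tilde z\in\mathcal C$ and $|m-m_0|<\delta$.

In particular, $I_m''(z)$ is a symmetric Fredholm operator with no nonzero kernel element orthogonal to $z=\partial_mI_m'(z)$. The pairs $(m,z)$ with $z\in\mathcal C$ and $I_m'(z)=0$ therefore form a one-dimensional $C^1$ manifold. By Sard's theorem, for almost every $m$ all these critical points are nondegenerate.

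Choose such a value $m_*<m_0$, close to $m_0$, at which the concave function $m\mapsto\min I_m$ is differentiable. All minimizers then have the same $L^2$ norm. If $z,z'\in\mathcal C$ are minimizers, then $z-z'$ is orthogonal to $(z+z')/2\in\mathcal C$. Thus $I_{m_*}$ is strictly convex on the segment between them, and $z=z'$. Reflection gives the second minimizer. ∎

Fix this $W$, and an odd $Z\in C_c^\infty(\mathbb R^2)$ with $(Z,v_+^*)>0$.

**Lemma 3.3.** *There are $0<m_1<m_2$ such that, for $m\in[m_1,m_2]$ and $D=\Omega/\epsilon$ with $\epsilon$ small, $V$ has exactly two minimizers $v_+$ and $v_-=Sv_+$. Put $V_0=\min V$ and $w_\pm=\mathcal N(v_\pm)$. Uniformly in $m$ and $\epsilon$,*
$$\|v_\pm\|_Y+\|w_\pm\|_Y\le C,\qquad(Z,v_+)\ge c,$$
$$V''(v_\pm)[z,z]\ge c\|z\|_Y^2,\qquad V(v)-V_0\ge c\min_\pm\|v-v_\pm\|_Y^2.\tag{3.5}$$

*Proof.* Identify $v\in Y$ with the pair $(v,\Delta v)$, extended by zero to the plane. Let $m_k\to m_*$ and $\epsilon_k\to0$.

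Suppose first that $V(v_k)-\inf V\to0$. Since $C_c^\infty$ is dense in $H^2(\mathbb R^2)$, the upper limit of these infima is at most the minimum on the plane. By lower semicontinuity, every weak limit of $v_k$ is $v_+^*$ or $v_-^*$, and each term of $V$ in the splitting (2.2) converges. So the convergence is strong.

Suppose next that $v_k\to v_\pm^*$ strongly, $\|z_k\|_Y=1$, and $\limsup V''(v_k)[z_k,z_k]\le0$. Pass to a weak and almost everywhere limit $z$. By (2.1), $\phi'(v_k)z_k$ converges strongly in $L^2$, and $\int\mathcal N(v_k)\phi''(v_k)z_k^2$ converges. Hence $V''(v_\pm^*)[z,z]\le0$, so $z=0$. Then (3.1) gives $\|z_k\|_Y\to0$, a contradiction.

It follows that, for $m$ near $m_*$ and small $\epsilon$, $V''$ is uniformly coercive on two small balls of fixed radius around $v_\pm^*$, while $V\ge V_0+c$ outside them. Together with symmetry and $V(v)\ge c\|v\|_Y^2-C$, this proves the assertions on $v_\pm$. The operator $\mathcal N'(v_\pm)$ is self-adjoint with domain $Y$, so the Euler–Lagrange equation gives
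$$-\Delta w_\pm+\phi'(v_\pm)w_\pm+m(v_\pm-W)=0,\tag{3.6}$$
which bounds $w_\pm$ in $Y$. ∎

### 3.2. The target

Let $\nu=2/(p-1)\ge1$, so that $4-2\nu=4\beta\le2$. For $j\ge j_0$, with $j_0$ large, put
$$\epsilon_j=(m_1/m_2)^{j/4},\qquad L_j=\epsilon_j^{-4\beta}j^{-2},\qquad\gamma_j=1/j.$$
Choose smooth odd functions $\sigma_j$, supported in $[-L_j-1,L_j+1]$, with
$$0\le\sigma_j(s)\le\gamma_j^{3/4}e^{\gamma_j(|s|-L_j)}\quad(s\le0),$$
where the upper bound is attained on $[-L_j,-1]$. Note that $\int\sigma_j^2\le C\gamma_j^{1/2}$.

Place disjoint intervals of lengths $6L_j\epsilon_j^2\le6j^{-2}$ in $(0,T)$, accumulating only at $T$, and call their midpoints $t_j$. The $j$-th *rescaling* introduces the variables $s=(t-t_j)/\epsilon_j^2$ and $x/\epsilon_j$. It multiplies states and targets by $\epsilon_j^\nu$, and controls by $\epsilon_j^{\nu+2}$. It leaves the differential equation in (1.2) unchanged.

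With $\chi_0\in C_c^\infty(-3,3)$ equal to $1$ on $[-2,2]$, let
$$U_j(t,x)=\epsilon_j^{-\nu}\chi_0(s/L_j)\big(W+\sigma_j(s)Z\big)(x/\epsilon_j).$$
Then $\|U_j\|^2_{L^2(\Omega_T)}\le C\epsilon_j^{4-2\nu}L_j=Cj^{-2}$.

Take $\varphi_i\in C_c^\infty(\Omega_T)$ with dense span in $L^2(\Omega_T)$. Each meets finitely many of our intervals. Normalize it so that $\|\varphi_i\|_{C^i}\le2^{-i}/j_0$ and, on the $j$-th interval, its rescaling has spatial $L^2$ norm at most $2^{-i}e^{-L_j}$. For $\xi\in[0,1]^{\mathbb N}$, set
$$U=\sum_{j\ge j_0}U_j+\sum_{i\ge1}\xi_i\varphi_i.\tag{3.7}$$
This target is smooth for $t<T$, and its $L^2(\Omega_T)$ norm tends to zero as $j_0\to\infty$. For $p=3$ it belongs to $L^\infty[0,T;L^2(\Omega)]$.

The lower bound will hold for every $\xi$. We fix one with the following additional property.

**Lemma 3.4.** *There is $\xi$ such that, for almost every $\alpha>0$, the optimal state is unique and the second derivative of the cost is coercive there.*

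*Proof.* Regard $J$ as a $C^2$ functional of $y\in\mathcal W$. The function $\Phi_\alpha(U)=\frac12\|U\|^2_{L^2(\Omega_T)}-\min J$ is continuous in $(\alpha,U)$ and convex in $U$. A convex function of one variable is twice differentiable almost everywhere. By Fubini's theorem there is $\xi$ such that, for almost every $\alpha$ and all $i$,
$$\Phi_\alpha(U+t\varphi_i)+\Phi_\alpha(U-t\varphi_i)-2\Phi_\alpha(U)=O(t^2)\qquad(t\to0).$$
If $y,\tilde y$ are optimal, the left side is at least $t\int_{\Omega_T}\varphi_i(y-\tilde y)$. Hence $y=\tilde y$.

If $J''(y)[z,z]=0$, the competitors $y\pm ktz$ give the lower bound $2kt^2\int_{\Omega_T}\varphi_iz-o(t^2)$ for every $k\in\mathbb R$. Hence $z=0$. Finally,
$$J''(y)[z,z]=\int_{\Omega_T}\big(z^2+\alpha|z_t+\mathcal N'(y)z|^2\big)+\alpha\int_{\Omega_T}g\,\phi''(y)z^2.$$
This is the square of an equivalent norm on $\mathcal W$ plus a weakly continuous form, so positivity implies coercivity. ∎

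### 3.3. The shape of the optimal state

Given small $\alpha$, choose $j$ with $m=\epsilon_j^4/\alpha\in[m_1,m_2]$, and drop the index $j$. Since $j\asymp|\log\alpha|$,
$$\gamma L\asymp\alpha^{-\beta}|\log\alpha|^{-3},\qquad M\Lambda(\alpha)=e^{o(\gamma L)}.\tag{3.8}$$
From now on, $o(1)$ refers to $\alpha\to0$. After rescaling, the target on $[-2L,2L]$ is $W+\sigma Z+\Xi$, where $\|\Xi(s)\|\le e^{-L}$.

**Theorem 3.5.** *Uniformly over all rescaled optimal states,*
$$\sup_{[-L/2,-L/4]}\|y(s)-v_+\|+\sup_{[L/4,L/2]}\|y(s)-v_-\|=o(1).$$

*Proof.* Put
$$A(s)=\tfrac12\|y'(s)\|^2+V(y(s))-V_0,\qquad\zeta(s)=m(Z,y(s)),\qquad\zeta_0=m(Z,v_+)\ge c.$$
By (2.3), $y$ minimizes $\int(A-\sigma\zeta-m(\Xi,y))$ on each subinterval of $[-2L,2L]$, for fixed end values. By (2.4), $\int A\le M$ and $\|y(s)\|\le M$. Our competitors are also bounded by $M$, so $\Xi$ affects each comparison by at most $e^{-L/2}$.

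We ignore the null set of times at which $A$ is undefined. Let $\pi(s)\in\{v_+,v_-\}$ be nearest to $y(s)$ in $Y$. By (3.5), $\|y-\pi\|_Y\le C\sqrt A$.

One can join $y(s)$ to either minimizer in unit time with action at most $C(1+A(s))$. To see this, use two segments through $0$, and note that (2.2) increases along rays. One can join $y(s)$ to $\pi(s)$ with action at most $CA(s)$, by using the direct segment when $A(s)\le1$.

Suppose $b-a\ge2$ and $\pi(a)=\pi(b)=v$. Compare $y$ with the path that uses these connections and rests at $v$ in between. Young's inequality gives
$$\int_a^bA\le C\Big(A(a)+A(b)+\int_a^b\sigma^2+\int_{\mathcal B}|\sigma|+e^{-L/2}\Big),\tag{3.9}$$
where $\mathcal B=\{s\in[a,b]:\pi(s)\ne v,\ \sigma(s)(Z,v)<0\}$.

*Step 1: Bounded action.* Call $s$ *wrong* if $\sigma(s)(Z,\pi(s))<0$. For $L+2\le r\le2L$, compare $y$ on $[-r,r]$ with a path that rests at $v_+$ on $[1-r,-1]$, rests at $v_-$ on $[1,r-1]$, and is linear on $[-1,1]$. Since
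$$\zeta_0|\sigma|-\sigma\zeta\ge2\zeta_0|\sigma|\mathbf 1_{\rm wrong}-C|\sigma|\sqrt A,$$
the function $F(r)=\int_{-r}^rA$ satisfies
$$F(r)+\int_{\rm wrong}|\sigma|\le C_1(1+F'(r)).$$
Thus $(F(r)-C_1)e^{-r/C_1}$ is nondecreasing, and $F(3L/2)\le C_1+Me^{-cL}\le C$. Choosing $r\le3L/2$ with $F'(r)\le C$, we conclude that
$$\int_{-L}^LA+\int_{\rm wrong}|\sigma|\le C.\tag{3.10}$$

*Step 2: A single short transition.* Call $s$ *good* if $A(s)\le\gamma^{1/2}$. The other times in $[-L,L]$ have measure at most $d=C\gamma^{-1/2}$.

Let $R_0=|\log\gamma|/(8\gamma)$. On $[-L,-L+R_0]$ we have $\sigma\ge\gamma^{7/8}$, so the wrong times there have measure $o(1/\gamma)$. Hence there is a good time $s_-\in[-L,-L+1/\gamma]$ with $\pi(s_-)=v_+$, and another such time in $[-L+R_0/2,-L+R_0]$. Likewise, there is a good $s_+\in[L-1/\gamma,L]$ with $\pi(s_+)=v_-$.

Choose a good $s_0\in[-d,d]$. The properties in use and the conclusion are invariant under $y(s)\mapsto Sy(-s)$, so we may assume $\pi(s_0)=v_-$.

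Let $a^*$ be the supremum of the good times in $[s_-,s_0]$ with $\pi=v_+$, and choose such a time $a\ge a^*-1$. Let $b=s_0$ if $s_0\le a^*+d+1$. Otherwise let $b$ be a good time in $(a^*,a^*+d+1]$. Then
$$\pi(b)=v_-,\qquad b\le d,\qquad b-a\le d+2,\qquad a+L\ge R_0/2-1.$$

Apply (3.9) on $[s_-,a]$ and on $[b,s_+]$. In both cases, every point of $\mathcal B$ outside $[-d,d]$ fails to be good. So $\int_{\mathcal B}|\sigma|\le C\gamma^{3/4}d=o(1)$, and
$$\int_{s_-}^aA+\int_b^{s_+}A=o(1).$$
On each unit subinterval of these two intervals, $y$ moves by $o(1)$ in $L^2$ and comes within $o(1)$ of a minimizer. By continuity,
$$\|y-v_+\|=o(1)\ \text{ on }[s_-,a],\qquad\|y-v_-\|=o(1)\ \text{ on }[b,s_+].\tag{3.11}$$

*Step 3: Decay.* At a time in $[s_-,a]$ with $\pi=v_-$, (3.11) gives $A\ge c$. We may therefore reset $\pi=v_+$ on $[s_-,a]$, and similarly $\pi=v_-$ on $[b,s_+]$, at the price of larger constants. Then (3.9) holds on their subintervals with $\mathcal B=\emptyset$. The differential inequality argument of Step 1 yields
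$$\int_{s-1}^{s+1}A\le C\Big(e^{-c_1k}+\int_{s-k}^{s+k}\sigma^2+e^{-L/2}\Big)\tag{3.12}$$
whenever $k\ge1$ and $[s-k,s+k]$ lies in one of these intervals.

*Step 4: Location of the transition.* By (3.11), it remains to exclude $a<-L/4$. In that case, put $\sigma_*=\sigma(a)$ and $R=\lceil(2/c_1)\log(1/\sigma_*)\rceil$. Since $a+L\ge R_0/2-1$, we have $R\le C\gamma(a+L)$. Thus $[a-2R,b+2R]\subset[s_-,-1]$, and $\sigma\le\sigma_*^{1-o(1)}$ there. Also $e^{-L/2}\le\sigma_*^2$.

For $s$ at distance $k\in[1,R]$ from $[a,b]$, (3.12) gives
$$\int_{s-1}^{s+1}A\le Ce^{-c_1k}+\sigma_*^{2-o(1)}.$$
Choose $s_1,s_2$ within distance $1$ of $a-R$ and $b+R$ with $A(s_i)\le\sigma_*^{2-o(1)}$.

Variations of the time variable give the du Bois-Reymond identity
$$\frac d{ds}\Big(\tfrac12\|y'\|^2-V(y)+V_0\Big)=-\sigma\zeta'-m(\Xi,y').$$
The expression in parentheses is bounded in modulus by $A$. Hence
$$\sigma_*|\zeta(s_2)-\zeta(s_1)|\le\sigma_*^{2-o(1)}+C\int_{s_1}^{s_2}|\sigma-\sigma_*|\sqrt A.$$
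By (3.10), the integral over $[a,b]$ is at most $C\sigma_*\gamma d^{3/2}=o(\sigma_*)$. The rest of the integral is at most
$$C\sigma_*\sum_{k=1}^R\gamma(k+d)e^{\gamma k}\big(e^{-c_1k/2}+\sigma_*^{1-o(1)}\big)=o(\sigma_*).$$
But $|\zeta(s_2)-\zeta(s_1)|=2\zeta_0+o(1)$, a contradiction. ∎

## 4. The discrete optimal control problem

### 4.1. The fully-discrete optimality system

Let
$$t^n=T(2^{n/N}-1),\qquad\tau_n=t^n-t^{n-1},\qquad\lambda=2^{1/N}-1.\tag{4.1}$$
Then $\lambda\asymp1/N$, $\tau_{n+1}=(1+\lambda)\tau_n$ and $T\lambda\le\tau_n\le2T\lambda$. Put $\tau=\max\tau_n$.

Let $U_h\subset H_0^1(\Omega)$ be Lagrange finite element spaces of a fixed degree on a shape-regular quasi-uniform family of meshes. We denote the discrete Laplacian by $\Delta_h$, and the $L^2$ and Ritz projections by $P_h$ and $R_h$. We use the standard facts that $P_h$ is stable in $H_0^1$ and that
$$\|v-R_hv\|+h\|\nabla(v-R_hv)\|\le Ch^2\|\Delta v\|,\qquad\|v-P_hv\|\le Ch\|\nabla v\|.\tag{4.2}$$

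The discrete state and control take values $y_n,g_n\in U_h$ on $(t^{n-1},t^n]$, with $y_0=g_{N+1}=0$. Write
$$\dot y_n=(y_n-y_{n-1})/\tau_n,\qquad\dot g_n=(g_{n+1}-g_n)/\tau_n,$$
and let $\bar U_n$ be the mean of $U$ over that interval. After eliminating $\mu_h=-\alpha g_h$, the system [5, (4.4)–(4.6)] of degree zero in time reads
$$\dot y_n-\Delta_hy_n+P_h\phi(y_n)=g_n,\tag{4.3}$$
$$\dot g_n=-\Delta_hg_n+P_h\big(\phi'(y_n)g_n+\alpha^{-1}(y_n-\bar U_n)\big).\tag{4.4}$$
The discrete problem has global minimizers, and all its local minimizers solve this system.

### 4.2. Stability estimates

Subtract consecutive equations (4.3) and test with $\dot y_{n+1}$. Monotonicity of $\phi$ gives
$$\tau_n(\dot g_n,\dot y_{n+1})\ge\tfrac12\|\dot y_{n+1}\|^2-\tfrac12\|\dot y_n\|^2+\tau_{n+1}\|\nabla\dot y_{n+1}\|^2.\tag{4.5}$$

**Lemma 4.1.** *If a solution of (4.3)–(4.4) satisfies $\max_n\|y_n\|\le M$, then*
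$$\max_n\big(\|\nabla y_n\|+\|\nabla g_n\|+\|\dot y_n\|\big)+\sum_n\tau_n\big(\|\nabla\dot y_n\|^2+\|\dot g_n\|^2\big)\le M.$$

*Proof.* Testing (4.4) with $g_n$ and using $\phi'\ge0$ bounds $\max\|g_n\|$ and $\sum\tau_n\|\nabla g_n\|^2$. Testing (4.3) with $\dot y_n$ and using the convexity of $E$ bounds $\max E(y_n)$. Hence $\|\phi'(y_n)g_n\|\le M\|\nabla g_n\|$. Testing (4.4) with $\dot g_n$ now bounds $\max\|\nabla g_n\|$ and $\sum\tau_n\|\dot g_n\|^2$.

Since $y_0=0$, we have $\|\dot y_1\|^2+\tau_1\|\nabla\dot y_1\|^2\le(g_1,\dot y_1)$. Summing (4.5) and using Poincaré's and Young's inequalities gives the remaining bounds. ∎

On $(t^{n-1},t^n]$, the projection errors of [5] are $e_p=y-P_hy(t^n)$ and $r_p=\mu-P_h\mu(t^{n-1})$.

**Lemma 4.2.** *For $y\in\mathcal W$, $\|e_p\|_X\le C(\tau^{1/2}+h)\|y\|_{\mathcal W}$. The analogous bound holds for $r_p$.*

*Proof.* The term $y-P_hy$ is handled by (4.2). By stability of $P_h$, it remains to bound $y-y(t^n)$, and its $L^\infty[0,T;L^2]$ bound is immediate. Let $u(t)$ be the coefficient of $y$ along a Dirichlet eigenfunction with eigenvalue $\kappa$. On each time interval,
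$$\kappa\int|u-u(t^n)|^2\le C\tau_n\int\big(|u'|^2+\kappa^2u^2\big).$$
For $\kappa\tau_n\le1$ this is Poincaré's inequality. Otherwise it follows from $\sup u^2\le\tau_n^{-1}\int u^2+2\int|uu'|$. Summing gives the gradient bound. ∎

## 5. Lower bounds for the optimality system

In Sections 5.1 and 5.2 we consider a solution with $\max\|y_n\|\le M$, and assume
$$N\ge\alpha^{-K},\qquad h^2\le\alpha^K/N.\tag{5.1}$$
Here $K$ is large, and the exponents hidden in $M$ do not depend on it.

We use the rescaled variables of Section 3.3 without changing notation. Then $m$ replaces $\alpha^{-1}$ in (4.4), and $\hat h=h/\epsilon=o(1)$ replaces $h$ in (4.2). Lemma 4.1 remains valid, and $\tau\le M\lambda\le1$. On steps contained in $[-L/2,L/2]$,
$$\bar U_n=W+\Theta_n,\qquad\|\Theta_n\|\le C\delta,\qquad\delta:=\hat h^2+e^{-\gamma L/2}.$$

### 5.1. An auxiliary estimate near a steady state

**Lemma 5.1.** *There is $\rho\in(0,1)$, independent of $\alpha,N,h$, with the following property for small $\alpha$. Let $(v,w)=(v_\pm,w_\pm)$. Suppose that $\|y_n-v\|\le\rho$ on all steps contained in a subinterval of $[-L/2,L/2]$ of length $L/4$. Then on one of these steps*
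$$\|y_n-v\|+\|g_n-w\|+\|\dot y_n\|\le C\delta.$$

*Proof.* Put $\mathcal L_hz=-\Delta_hz+P_h(\phi'(v)z)$ and $\varpi=m+w\phi''(v)$.

*Step 1: Discrete coercivity.* Given $z\in U_h$, let $\tilde z\in Y$ solve $\Delta\tilde z=\Delta_hz$. Then $z=R_h\tilde z$. Since $\|\nabla(\phi'(v)\tilde z)\|\le C\|\tilde z\|_Y$, (4.2) gives
$$\|z-\tilde z\|+\|\mathcal L_hz-\mathcal N'(v)\tilde z\|\le C\hat h\|\tilde z\|_Y.$$
Hence (3.1) and (3.5) imply
$$\|\mathcal L_hz\|^2+(\varpi z,z)\ge c\big(\|z\|^2+\|\mathcal L_hz\|^2\big).\tag{5.2}$$

*Step 2: The error equations.* Let $u_n=y_n-v$, $z_n=y_n-R_hv$ and $r_n=g_n-R_hw$. Subtracting $\mathcal N(v)=w$ and (3.6) from the discrete system gives
$$\dot y_n+\mathcal L_hz_n=r_n+P_hf_n^1,\qquad\dot g_n=\mathcal L_hr_n+P_h(\varpi z_n+f_n^2),\tag{5.3}$$
where
$$f_n^1=R_hw-w-\phi'(v)(R_hv-v)-\big(\phi(y_n)-\phi(v)-\phi'(v)u_n\big),$$
$$\begin{aligned}f_n^2={}&(\phi'(y_n)-\phi'(v))(g_n-w)+w\big(\phi'(y_n)-\phi'(v)-\phi''(v)u_n\big)\\&+\phi'(v)(R_hw-w)+\varpi(R_hv-v)-m\Theta_n.\end{aligned}$$

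Set $B_n=\|z_n\|+\|\mathcal L_hz_n\|+\|\dot y_n\|+\delta/\rho$, and take $\alpha$ so small that $\delta\le\rho$. The constants below do not depend on $\rho$ until it is fixed. Since $\|\nabla z_n\|^2\le(\mathcal L_hz_n,z_n)$, both $u=u_n$ and $u=z_n$ satisfy
$$\|u\|\le C\min(\rho,B_n),\qquad\|\nabla u\|^2\le C\rho B_n.$$
By (2.1),
$$\|u^2\|+\|u^3\|\le C\rho B_n,\qquad\int|u|^p\le C\rho^{p-2}B_n^2.$$

The functions $v,w$ are bounded. So the Taylor remainder in $f_n^1$ is $O(u_n^2+|u_n|^3)$, the one in $f_n^2$ is $O(|u_n|^{p-1})$, and $\phi'(y_n)-\phi'(v)=O(|u_n|+u_n^2)$. We obtain, in this order,
$$\|f_n^1\|\le C\rho B_n,\qquad\|r_n\|\le CB_n,\qquad|(f_n^2,z_n)|\le C\rho^{p-2}B_n^2.\tag{5.4}$$

*Step 3: A dichotomy.* It suffices to find a step with $B_n\le2\delta/\rho$. Suppose there is none. Then $B_n$ is at most twice the sum of its first three terms. By (5.3),
$$(z_n,r_{n+1})-(z_{n-1},r_n)=\tau_n\big(\|r_n\|^2+(\varpi z_n,z_n)+(f_n^1,r_n)+(f_n^2,z_n)\big).$$
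Moreover, $\|r_n\|^2\ge\|\dot y_n+\mathcal L_hz_n\|^2-C\rho B_n^2$, and
$$2\tau_n(\dot y_n,\mathcal L_hz_n)\ge(\mathcal L_hz_n,z_n)-(\mathcal L_hz_{n-1},z_{n-1}).$$
Put $\Psi_n=(z_n,r_{n+1})-(\mathcal L_hz_n,z_n)$. For a sufficiently small fixed $\rho$, (5.2) and (5.4) yield
$$\Psi_n-\Psi_{n-1}\ge c\tau_nB_n^2.\tag{5.5}$$

Since $|\Psi_n|\le C(B_n^2+B_{n+1}^2)$, the increasing sequence $\Psi_n$ satisfies $\Psi_{n+1}-\Psi_{n-1}\ge c\tau|\Psi_n|$. A positive value therefore grows by a factor $1+c\tau$ every two steps forward. A negative value grows in modulus by that factor every two steps backward.

Lemma 4.1 gives $|\Psi_n|\le M$, so $|\Psi_n|\le Me^{-cL}$ on the middle third of the interval. Summing (5.5) there produces a step with $B_n\le Me^{-cL}<\delta$, a contradiction. ∎

### 5.2. The discrete Hamiltonian

On $U_h\times U_h$ let
$$H(y,g)=\tfrac12\|g\|^2-(\nabla g,\nabla y)-(g,\phi(y))-\tfrac m2\|y-W\|^2,$$
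and define
$$\mathcal H_n=H(y_n,g_n)+\frac{\tau_n}2(\dot g_n,\dot y_n)+\frac\lambda4\|\dot y_n\|^2.$$
By (4.3), this can also be written as
$$\mathcal H_n=\tfrac12(g_n+g_{n+1},\dot y_n)+\tfrac\lambda4\|\dot y_n\|^2-\tfrac12\|g_n\|^2-\tfrac m2\|y_n-W\|^2.\tag{5.6}$$

**Lemma 5.2.** *If $K$ is large enough, then for consecutive steps contained in $[-L/2,L/2]$,*
$$\mathcal H_{n+1}-\mathcal H_n\le-\frac\lambda4\tau_{n+1}\|\nabla\dot y_{n+1}\|^2+M\tau_{n+1}\delta.$$

*Proof.* At $(y_n,g_n)$ we have $H_g=\dot y_n$ and $H_y=-\dot g_n-mP_h\Theta_n$. Put $u=y_{n+1}-y_n$ and $r=g_{n+1}-g_n$. Integrate the derivative of $H$ along the segment with increment $(u,r)$ by the trapezoidal rule:
$$\begin{aligned}H(y_{n+1},g_{n+1})-H(y_n,g_n)={}&\frac{\tau_n}2(\dot g_n,\dot y_n+\dot y_{n+1})-\frac{\tau_{n+1}}2(\dot g_n+\dot g_{n+1},\dot y_{n+1})\\&-\frac m2(\Theta_n+\Theta_{n+1},u)+\mathcal E_n,\end{aligned}$$
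where $\mathcal E_n$ is the quadrature error. Since $\tau_{n+1}-\tau_n=\lambda\tau_n$, the first two terms on the right equal
$$\frac{\tau_n}2(\dot g_n,\dot y_n)-\frac{\tau_{n+1}}2(\dot g_{n+1},\dot y_{n+1})-\frac\lambda2\tau_n(\dot g_n,\dot y_{n+1}).$$
By (4.5) and Lemma 4.1,
$$\mathcal H_{n+1}-\mathcal H_n\le-\frac\lambda2\tau_{n+1}\|\nabla\dot y_{n+1}\|^2+M\tau_{n+1}\delta+|\mathcal E_n|.$$

The rule is exact for the quadratic part of $H$. Thus $|\mathcal E_n|$ is bounded by the oscillation of the second derivative of $\theta\mapsto(g_n+\theta r,\phi(y_n+\theta u))$ on $[0,1]$. This gives
$$|\mathcal E_n|\le C\int\Big(|r|(|y_n|+|y_{n+1}|)^{p-2}u^2+|g_n||u|^p\Big)\le M\big(\|r\|+\|\nabla u\|^{p-2}\big)\|\nabla u\|^2.$$
Lemma 4.1 shows that $\|r\|+\|\nabla u\|\le M\lambda^{1/2}$. Hence
$$|\mathcal E_n|\le M\lambda^{(p-2)/2}\cdot\lambda\tau_{n+1}\|\nabla\dot y_{n+1}\|^2.$$
By (5.1), the first factor is at most $1/4$ when $K$ is large. ∎

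### 5.3. Consequences for symmetric error estimates

**Theorem 5.3.** *Let $2<p\le3$, let $U$ be the target (3.7), and use the discretization of Section 4.1. There are $c,K,\alpha_0>0$ such that, whenever*
$$0<\alpha\le\alpha_0,\qquad\alpha^{-K}\le N\le\Lambda(\alpha),\qquad h^2\le\alpha^K/N,$$
*every optimal state $y$ and every solution of (4.3)–(4.4) satisfy*
$$\|y-y_h\|_{L^\infty[0,T;L^2(\Omega)]}\ge c.$$

*Proof.* Suppose the error is less than $\rho/2$. Then $\max\|y_n\|\le M$ by (2.4). Rescaling multiplies the error by $\epsilon^{\nu-1}\le1$. By Theorem 3.5, Lemma 5.1 applies to $v_+$ on $[-L/2,-L/4]$ and to $v_-$ on $[L/4,L/2]$. Let $n_1<n_2$ be the steps it provides.

Both steady states have the same cost $V_0$. Therefore (5.6) gives
$$|\mathcal H_{n_1}+V_0|+|\mathcal H_{n_2}+V_0|\le M\delta.$$
The two steady states are a fixed distance apart, so
$$c\le\|y_{n_2}-y_{n_1}\|^2\le M\sum_{n_1<n\le n_2}\tau_n\|\nabla\dot y_n\|^2.$$
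Summing Lemma 5.2 now gives $\lambda\le M\delta$. After multiplication by $N$,
$$1\le M\big(Nh^2+Ne^{-\gamma L/2}\big)\le M\big(\alpha^K+\Lambda(\alpha)e^{-\gamma L/2}\big).$$
By (3.8), this is false for large $K$ and small $\alpha$. ∎

**Corollary 5.4.** *In the same setting, fix any $K'>0$. Suppose that, for some optimal state and all discretizations of Section 4.1 with $\tau,h\le\alpha^{K'}$, at least one discrete solution satisfies (1.3). If $\alpha$ is sufficiently small, then*
$$\mathbf C(\alpha)\ge\Lambda(\alpha)^{1/3}.$$

*Proof.* Take $N=\lfloor\Lambda(\alpha)\rfloor$ and $h\le1/N$. Lemma 4.2 and (2.4) give $\|e_p\|_X+\|r_p\|_X\le M\Lambda(\alpha)^{-1/2}$. Now apply Theorem 5.3. ∎

**Remark 5.5.** Our nonlinearities satisfy Assumption 2.1 of [5], and our time steps satisfy its step restrictions. For $p=3$, (2.3) gives $E(y(t))\le C/\alpha$. Hence $\alpha^{1/2}\|y\|^2_{L^\infty[0,T;L^4]}\le C$, which is Assumption 5.1 there. Multiplying all functions by $\sqrt3$ gives the nonlinearity $s^3/3$ of its experiments.

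The example does not satisfy the $L^2$ Lipschitz condition of [5, Assumption 4.2], which no superlinear power satisfies, and $\phi'$ is not globally Lipschitz. Corollary 5.4 shows that these two hypotheses cannot both be removed, even for small data.

### 5.4. The quadratic case

**Proposition 5.6.** *Let $p=2$ and $U\in L^2(\Omega_T)$. For small $\alpha$ the optimal state is unique, and every global minimizer of the discrete problem satisfies*
$$\|y-y_h\|_{L^\infty[0,T;L^2(\Omega)]}\le M(\tau^{1/2}+h)^{1/2}.$$

*Proof.* Unmarked norms in this proof are those of $L^2(\Omega_T)$. Let $(y,g)$ be optimal and let $(y+z,g+u)$ be admissible. The first order condition and the bound $|\phi(y+z)-\phi(y)-\phi'(y)z|\le z^2$ give
$$J(y+z,g+u)-J(y,g)\ge\tfrac12\|z\|^2+\tfrac\alpha2\|u\|^2-\alpha\|g\|\,\|z^2\|.$$
By monotonicity and (2.1), $\|z^2\|\le C\|z\|_X^2\le C\|u\|\|z\|$. Since $\mathcal W$ is dense in $L^2(\Omega_T)$, we have $\alpha\|g\|^2\le2\min J\to0$. So for small $\alpha$,
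$$J(y+z,g+u)-J(y,g)\ge\tfrac\alpha4\|u\|^2,\tag{5.7}$$
which proves uniqueness.

Consider any control of norm at most $M$, with exact state $\tilde y$ and discrete state $\tilde y_h$. Test their error equation with $\tilde y_n-P_h\tilde y(t^n)$. Monotonicity and Lemma 4.2 give $\|\tilde y-\tilde y_h\|_X\le M(\tau^{1/2}+h)$. Thus the exact and discrete costs of this control differ by at most $M(\tau^{1/2}+h)$.

Apply this to $g$ and to $g_h$, which is bounded by comparison with the zero control. Discrete optimality and (5.7) give $\|g-g_h\|^2\le M(\tau^{1/2}+h)$. Stability of the state equation completes the proof. ∎

## 6. Conclusion

For square integrable targets and powers $2\le p\le3$, meshes that are polynomially fine in $\alpha$ always suffice for this scheme exactly when $p=2$. For $p>2$, the error can stay bounded away from zero with $\exp(\alpha^{-\beta+o(1)})$ quasi-uniform time steps, even for small data and a unique nondegenerate optimal control. The proof uses the lowest order in time, non-uniform steps and an unbounded target. We make no claim about higher orders in time, uniform steps, or the optimality of the exponent $\beta$.

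## Appendix A. Construction of the profile

*Proof of Lemma 3.1.* For $k>0$ and $0<b<1$, let
$$\vartheta=\exp\big(-k/(1-x_1^2-b^2x_2^2)\big)$$
inside the ellipse $x_1^2+b^2x_2^2<1$, and let $\vartheta=0$ outside. Put $\eta=\vartheta^{2/(p-1)}$. Direct differentiation shows that $\Delta\eta>0$ just inside the boundary, and that $\Delta\eta/\eta$ grows only polynomially there. This gives the smoothness and pointwise assertions.

Integration by parts yields $q(1)=p(p-1)(p-2)\int\eta^{p-3}|\nabla\eta|^2>0$ and
$$q(x_i)=2p\Big(2\beta\int x_i^2|\nabla\vartheta|^2-\int\vartheta^2\Big).$$
As $k\to\infty$, the function $e^k\vartheta(x/\sqrt{2k})$ tends to $e^{-(x_1^2+b^2x_2^2)/2}$. By dominated convergence,
$$\frac{\int x_1^2|\nabla\vartheta|^2}{\int\vartheta^2}\to\frac{3+b^2}4,\qquad\frac{\int x_2^2|\nabla\vartheta|^2}{\int\vartheta^2}\to\frac{3+b^{-2}}4.$$
Since $0<2\beta\le1$, choosing $b$ small and then $k$ large gives $q(x_1)<0<q(x_2)$. ∎

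## References

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze, Global minima for semilinear optimal control problems, *Comput. Optim. Appl.*, **65** (2016), pp. 261–288.

[2] M. P. Calvo and J. M. Sanz-Serna, The development of variable-step symplectic integrators, with application to the two-body problem, *SIAM J. Sci. Comput.*, **14** (1993), pp. 936–952.

[3] J. Carr and R. L. Pego, Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$, *Comm. Pure Appl. Math.*, **42** (1989), pp. 523–576.

[4] C. Christof and D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.

[5] K. Chrysafinos and E. N. Karatzas, Symmetric error estimates for discontinuous Galerkin approximations for an optimal control problem associated to semilinear parabolic PDE's, *Discrete Contin. Dyn. Syst. Ser. B*, **17** (2012), pp. 1473–1506.

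[6] K. Chrysafinos and N. J. Walkington, Error estimates for the discontinuous Galerkin methods for parabolic equations, *SIAM J. Numer. Anal.*, **44** (2006), pp. 349–366.

[7] F. Gaspoz, C. Kreuzer, A. Veeser and W. Wollner, Quasi-best approximation in optimization with PDE constraints, arXiv:1904.07049.

[8] E. Hairer, C. Lubich and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, Berlin, 2006.

[9] P. W. Miller, Optimal control of symmetry-breaking dynamics near criticality, arXiv:2607.16188.

[10] I. Neitzel and B. Vexler, A priori error estimates for space-time finite element discretization of semilinear parabolic optimal control problems, *Numer. Math.*, **120** (2012), pp. 345–386.

[11] D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.

[12] D. Pighin, The turnpike property in semilinear control, arXiv:2004.03269.

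[13] N. Sakamoto and E. Zuazua, The turnpike property in nonlinear optimal control – A geometric approach, arXiv:1903.09069.

[14] E. Trélat, Linear turnpike theorem, arXiv:2010.13605.
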